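# Inaccuracy in Scalar Zero-Finding: Optimal Precision Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a single equation $F(x)=0$ with a simple zero, where $F$ can be evaluated to any requested number $b$ of bits at a cost $w(b)$ and derivatives are unavailable. For smooth $F$, an explicit recursion gives the worst-case accuracy with which well-separated inaccurate values determine the zero, up to a factor depending only on the class of functions and the number of values. For costs satisfying $w(\beta b)\sim\beta w(b)$, we prove that the least worst-case cost of $L$ correct bits is asymptotic to $C_*w(L)$, where $C_*=2.7774\ldots$. This answers a question of Brent (1975), who asked whether the constant $2.8085\ldots$ of inverse quadratic interpolation can be beaten. The lower bound holds for all methods, including adaptive and randomized ones. If $F'$ is only Hölder continuous with exponent $p$, the optimal constant for the same costs is $2+1/p$, and the secant method attains it.

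**Key words:** zero-finding, variable precision, local improvement, inverse interpolation, lower bounds.

## 1. Introduction

This paper concerns how accurately the residual should be evaluated at each stage of an iteration for $F(x)=0$ when accuracy is expensive. Dennis and Walker (1983) named this as an eventual goal of their study of quasi-Newton methods. Their theorems, like those of Ypma (1983), give conditions under which a step of a prescribed iteration is an improvement. Such conditions do not say what another iteration could extract from the same values, or how accuracy bought now should be weighed against accuracy bought later. We settle both questions for one equation, the second when the cost of an evaluation is nearly proportional to its number of bits.

The closest earlier work is that of Brent (1975, 1976), whose cost model we use. A method has *asymptotic constant* $C$ if finding $L$ bits of the zero costs asymptotically $C$ times as much as one $L$-bit evaluation. For nearly linear costs, Brent found the constants $4$ for a discrete Newton method, $3$ for the secant method, $2.8085\ldots$ for inverse quadratic interpolation, and $2.8438\ldots$ for inverse cubic interpolation. Section 5 of his 1975 paper ends by asking whether any method has a constant below $2.8085\ldots$. We know of no earlier answer, and of no earlier lower bound beyond $1$. Van Dessel and Glineur (2023) optimize accuracy schedules for a given method with a given error bound, whereas we optimize over all methods.

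Several of our tools are classical. Inverse interpolation is treated by Traub (1964). Polynomial perturbations that vanish at the nodes underlie the order bounds of Brent, Winograd and Wolfe (1973). Comparing a best estimate with a worst undetectable perturbation is the basic idea of optimal recovery; see Micchelli and Rivlin (1977) and Plaskota (1996). Gaussian measures were used for lower bounds in zero-finding by Novak, Ritter and Woźniakowski (1995).

Let $\Omega=[-\frac12,\frac12]$. We study the following.

**Problem.** Given $L$, find a point within $2^{-L}$ of the zero $x_*$ of $F\in C^1(\Omega)$, where

$$|x_*|\le\tfrac14,\qquad \tfrac12\le F'\le2. \tag{1.1}$$

Any simple zero of a $C^1$ function can be put in this form by affine changes of variables. We use two classes of functions satisfying (1.1). The first is the scalar case of the class used by Dennis and Walker.

**The standard hypothesis.** For given $\gamma>0$ and $p\in(0,1]$, $F\in\mathcal F_p$ if $|F'(x)-F'(x_*)|\le\gamma|x-x_*|^p$ on $\Omega$.

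**The smoothness hypothesis.** For given positive $\gamma_2,\gamma_3,\ldots$, $F\in\mathcal F_\infty$ if $F\in C^\infty(\Omega)$ and $|F^{(k)}|\le\gamma_k$ for all $k\ge2$.

A *method* repeatedly chooses a point $x\in\Omega$ and a precision $b\ge0$, pays $w(b)$, and receives a value $f$ with $|f-F(x)|\le2^{-b}$. Its choices may depend on all earlier values and on random numbers. It *succeeds* if its output is within $2^{-L}$ of $x_*$. Other arithmetic is exact and free. We assume that $w$ is positive and nondecreasing, and that

$$\lim_{b\to\infty}w(\beta b)/w(b)=\beta\quad\text{for every }\beta>0. \tag{1.2}$$

By monotonicity, the limit is uniform on compact sets of $\beta$. This is the case $\alpha=1$ of Brent's assumption $w(\beta b)\sim\beta^\alpha w(b)$, and it is the case about which he asked. It covers costs of order $b\log^k b$, which arise from fast multiplication or from a linearly convergent inner iteration. We do not determine the optimal constants for faster-growing costs or for systems of equations.

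In Section 2 we prove a local improvement theorem that is sharp in both directions and does not depend on $w$. In Section 3 we show that the optimal constant on $\mathcal F_\infty$ is $C_*=2.7774\ldots$. Methods approaching it lower their interpolation degree over the recent points while keeping a sparse set of old points to the end. In Section 4 we show that the secant method is optimal on $\mathcal F_p$.

## 2. Local Improvement Analysis

Below, $K$ denotes constants that depend only on the class and on the number of evaluations involved.

An evaluation at $x$ has *level* $a$ if $\frac12\le2^a|x-x_*|\le2$. If an estimate $\hat x$ is correct to $a+1$ bits, then $\hat x+2^{-a}$ has level $a$. We always displace nodes in this way, so that a lucky estimate cannot make them coalesce.

A family of evaluations is *separated* if its levels $a_i$ are at least $8$ and differ pairwise by at least $8$, and its precisions satisfy $b_i\ge a_i+8$. By (1.1), the values then satisfy

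$$\tfrac18\le2^{a_i}|f_i|\le8,\qquad |f_i|\le\tfrac14|f_j|\ \text{ if }a_i>a_j. \tag{2.1}$$

**Lemma 2.1.** *Let $F\in\mathcal F_\infty$, and let $I$ be a separated family. Let $\hat x$ be the value at $0$ of the polynomial of degree less than $|I|$ through the points $(f_i,x_i)$, $i\in I$. Then $|\hat x-x_*|\le K2^{-U(I)}$, where*

$$U(I)=\min\Big\{\sum_{i\in I}a_i,\ \min_{j\in I}\Big[b_j+\sum_{i\in I}(a_i-a_j)_+\Big]\Big\}.$$

*In particular, $U(I)=\sum_{i\in I}a_i$ if $b_j\ge\sum_{i\in I}\min(a_i,a_j)$ for all $j\in I$.*

*Proof.* The inverse $G=F^{-1}$ is defined on $[-\frac18,\frac18]$, which contains all the $f_i$, and its derivatives are bounded in terms of the $\gamma_k$. Interpolating the exact values $G(f_i)$ gives $G(0)=x_*$ with error at most $K\prod|f_i|$. Also $|G(f_j)-x_j|\le2\cdot2^{-b_j}$. By (2.1), the Lagrange weight of node $j$ satisfies

$$\prod_{i\ne j}\frac{|f_i|}{|f_i-f_j|}\le K2^{-\sum_i(a_i-a_j)_+}.$$

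Adding these errors gives the result. ∎

The next lemma treats the secant step and supplies starting values. Note that $\mathcal F_\infty\subset\mathcal F_1$ with $\gamma=\gamma_2$.

**Lemma 2.2.** *Let $F\in\mathcal F_p$.*

*(a) For two separated evaluations with $a_1<a_2$, the secant step has error at most $K2^{-U}$, where $U=\min\{a_2+pa_1,\ b_2,\ b_1+a_2-a_1\}$.*

*(b) For every $\lambda\ge1$, the zero can be found to $\lambda$ bits at a cost of at most $K_0w(\lambda)$, where $K_0$ depends only on $p$, $\gamma$ and $w$.*

*Proof.* Put $z_i=x_i-x_*$ and $e_i=f_i-F'(x_*)z_i$, so that $|e_i|\le\gamma|z_i|^{1+p}+2^{-b_i}$. The error of the secant step is $(z_2e_1-z_1e_2)/(f_1-f_2)$, and (a) follows from (2.1).

For (b), a step $x\leftarrow x-f/2$ multiplies the error by at most $\frac34$, apart from the evaluation error. So boundedly many such steps from $0$ give any fixed number of bits. If $a+9$ bits are known, then by (a), evaluations of precision $(1+p)a+16$ at levels $a$ and $a+8$ give $(1+p)a-O(1)$ bits. Hence, with $\beta=1/(1+p/2)$ and $\lambda$ large, two evaluations of precision at most $2\lambda$ lead from $\beta\lambda$ to $\lambda$ bits. By (1.2), the costs $w(2\beta^k\lambda)$ decrease geometrically in $k$ until the argument is bounded. ∎

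We now introduce the recursion on which the paper rests. Given $q\ge0$, levels $0\le a_1\le\dots\le a_N$ and precisions $b_t$, define for $m\ge0$

$$u_0^m=q,\qquad u_t^m=\min\big\{\max(u_{t-1}^m,\ b_t-ma_t),\ \ u_{t-1}^{m+1}+a_t\big\}. \tag{2.2}$$

One can think of $u_t^m$ as the number of bits to which $t$ evaluations would fix the $m$th Taylor coefficient of $F$ at $x_*$ if the lower coefficients were known. Thus $u_t^0$ measures the accuracy of the zero.

**Lemma 2.3.** *For all $t\ge1$ and $m,M\ge0$, we have $u_{t-1}^m\le u_t^m\le u_{t-1}^{m+1}+a_t$ and*

$$\sum_{m=0}^M(u_t^m-u_{t-1}^m)\le(b_t-u_{t-1}^0)_+. \tag{2.3}$$

*Proof.* Put $\phi_m=u_{t-1}^m+ma_t$. These numbers are nondecreasing in $m$. For $t=1$ this is clear, and for $t>1$ induction gives

$$u_{t-1}^m\le u_{t-2}^{m+1}+a_{t-1}\le u_{t-1}^{m+1}+a_t.$$

By (2.2), $u_t^m+ma_t$ is the point of $[\phi_m,\phi_{m+1}]$ nearest to $b_t$. Therefore $u_t^m-u_{t-1}^m$ is the length of $[\phi_m,\phi_{m+1}]\cap(-\infty,b_t]$, and all the assertions follow. ∎

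**Lemma 2.4.** *Let $z_t$ be real with $|z_t|=2^{-a_t}$, and put $z_0=1$. For every $t$ and $m$ there is a polynomial $h(z)=z^mg(z)$ with $\deg g\le t$ such that*

1. *$|g(0)|=2^{-u_t^m}$, and $|g(z)|\le2^t|g(0)|$ for $|z|\le|z_t|$;*
2. *$|g(z)|\le2^{t-q}$ for $|z|\le1$;*
3. *$|h(z_i)|\le2^{t-b_i}$ for $1\le i\le t$.*

*Proof.* For $t=0$ take $g=2^{-q}$. For $t\ge1$, let $g^m$ denote the polynomials obtained for $t-1$.

If the first entry of the minimum in (2.2) is the smaller, multiply $g^m$ by $2^{u_{t-1}^m-u_t^m}\le1$. Property 3 holds at $z_t$ because $u_t^m+ma_t\ge b_t$, and the rest is inherited.

Otherwise take $g(z)=(z-z_t)g^{m+1}(z)$. Then $h(z_t)=0$, and property 3 holds for $i<t$ because $|z_i-z_t|\le2|z_i|$. Properties 1 and 2 follow because $|z-z_t|$ is at most $2|z_t|$ and $2$, respectively, in the two ranges. ∎

**Theorem 2.5.** *Consider $N\ge1$ separated evaluations, numbered by increasing level, and define $u_t^m$ by (2.2) with $q=0$.*

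*(a) For every $F\in\mathcal F_\infty$, inverse interpolation through a suitable subfamily gives $x_*$ with error at most $K2^{-u_N^0}$. The subfamily depends only on the levels and precisions.*

*(b) Suppose that $F(x)=x$, $|x_t|=2^{-a_t}$, and the values received are exact. Then the same values are admissible for a polynomial in $\mathcal F_\infty$ whose zero is at least $2^{-u_N^0}/K$ away from that of $F$.*

**Remark.** To within a bounded number of bits, this is an exact rule for improvement. Suppose that a new evaluation is nearer to the zero than the earlier ones, and that these have produced the state $(u^0,u^1,\ldots)$. It helps only if both $b$ and $a+u^1$ exceed $u^0$, and it then yields $\min(b,\,a+u^1)$ bits. Further precision raises $u^1,u^2,\ldots$ in turn, for the benefit of later steps.

*Proof.* Let $U_m(I)$ be $U(I)$ with each $b_j$ replaced by $b_j-ma_j$, and put $U_m(\emptyset)=0$. For $I\subset\{1,\ldots,t-1\}$,

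$$U_m(I\cup\{t\})=\min\{b_t-ma_t,\ U_{m+1}(I)+a_t\}.$$

Since $u_{t-1}^m\le u_{t-1}^{m+1}+a_t$, (2.2) can be rewritten as

$$u_t^m=\max\big\{u_{t-1}^m,\ \min(b_t-ma_t,\ u_{t-1}^{m+1}+a_t)\big\}.$$

By induction, $u_t^m$ is the maximum of $U_m(I)$ over $I\subset\{1,\ldots,t\}$. Now (a) follows from Lemma 2.1.

For (b), take $h$ from Lemma 2.4 with $t=N$ and $m=0$. If $K\ge2^N$ is large enough, then $x+h(x)/K$ lies in $\mathcal F_\infty$ and admits the given values. Its value at $0$ has modulus $2^{-u_N^0}/K$, so its zero is at least half that far from $0$. ∎

## 3. The Optimal Schedule

It is convenient to number the nodes backward, so that node $1$ is evaluated last. Choose $M\ge2$ and integers $1=k_0<k_1<\dots<k_{M-1}$, which we call the *retained nodes*. Put

$$I_j=\{\max(k_l,\ j+l+1):0\le l<M\},\qquad v_j=\sum_{i\in I_j}v_i\qquad(j\ge0). \tag{3.1}$$

For $j\ge k_{M-1}-M$ we have $I_j=\{j+1,\ldots,j+M\}$. There we take $v_j$ proportional to $\mu^j$, where $\mu>0$ and $\mu+\dots+\mu^M=1$. Then (3.1) determines the remaining $v_j$, and we normalize so that $v_0=1$. Since $j+1\in I_j$, the sequence is strictly decreasing. Finally, put

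$$\Phi(v)=\sum_{l=0}^{M-1}\min(v,v_{k_l}),\qquad y_m=\sum_{l=m}^{M-1}v_{k_l},$$

so that $y_m=0$ for $m\ge M$. The function $\Phi$ converts the current accuracy, as a fraction of $L$, into the precision to be requested.

**Iteration 3.1.** Given constants $\kappa$ and $T\ge k_{M-1}$, let $a_i=Lv_i+\kappa$ and $b_i=L\Phi(v_i)+M\kappa$.

- (3.1.i) Find $x_*$ to $a_T$ bits by Lemma 2.2(b). Evaluate nodes $i=T+1,\ldots,T+M$ at levels $a_i$ and precisions $b_i$.
- (3.1.ii) For $j=T,\ldots,1$, compute $\hat x$ by inverse interpolation through $I_j$. Evaluate node $j$ at $\hat x+2^{-a_j}$ with precision $b_j$.
- (3.1.iii) Output the result of inverse interpolation through $I_0$.

**Lemma 3.2.** *For suitable $\kappa$ and all large $L$, Iteration 3.1 succeeds for every $F\in\mathcal F_\infty$. Its cost is at most $(\Gamma+K_0v_T+o(1))w(L)$, where*

$$\Gamma=\sum_{i\ge1}\Phi(v_i)=\sum_{j\ge0}v_j+\sum_{m\ge1}y_m. \tag{3.2}$$

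*Proof.* The nodes are separated if $\kappa\ge8$ and $L$ is large. The $l$th member of $I_j$ has index at least $k_l$, so $b_r\ge\sum_{i\in I_j}\min(a_i,a_r)$ for every $r$. By Lemma 2.1, interpolation through $I_j$ has error at most $K2^{-Lv_j-M\kappa}$. This is at most $2^{-a_j-1}$ if $\kappa\ge1+\log_2K$. By induction every node has its intended level, and the output is correct to $L$ bits.

The cost bound follows from (1.2). For (3.2), observe that

$$\sum_{i\ge1}\min(v_i,v_{k_l})=lv_{k_l}+\sum_{j\ge0}v_{\max(k_l,\,j+l+1)},$$

and sum over $l$. ∎

Since $v_T\to0$, every constant above $\Gamma$ is attained. Retaining only the most recent nodes reproduces Brent's methods, but other choices do better.

| Retained nodes | Method | $\Gamma$ (rounded) |
|---|---|---|
| 1, 2 | secant | 3 |
| 1, 2, 3 | inverse quadratic | 2.8085 |
| 1, 2, 3, 4 | inverse cubic | 2.8438 |
| 1, 2, 4 | new | 2.7934 |
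| 1, 2, 4, 6 | new | 2.7783 |

For example, the nodes $1,2,4$ give

$$\Gamma=1+\frac{\mu/(1-\mu)+\mu^2+2\mu^4}{\mu+\mu^2+\mu^4},\qquad\mu=0.543689\ldots.$$

This already answers Brent's question affirmatively. The rest of this section finds the best possible constant.

For $s>0$ define

$$S_0=0,\quad S_1=s,\quad S_{i+1}=2S_i-1-R_i,\quad\text{where }R_i=\max_{1\le m\le i}\min(m,\,S_{i-m}). \tag{3.3}$$

Call $s$ *subcritical* if $S_{i+1}<S_i$ for some $i$. Let $s_*$ be the supremum of the subcritical values, and put

$$C_*=1+s_*.$$

The next lemma is a form of linear programming duality. It will give both the upper and the lower bound.

**Lemma 3.3.** *Suppose that $S_0\le\dots\le S_{J+1}$. For $\theta\in(0,S_{J+1}]$, let $j(\theta)$ be the index $j$ with $S_j<\theta\le S_{j+1}$. For arbitrary sequences $v$ and $y$, put*

$$e(j,m)=y_m+v_{j+1}+\dots+v_{j+m}-v_j.$$

*Then*

$$\int_0^{S_{J+1}}e(j(\theta),\lceil\theta\rceil)\,d\theta=\int_0^{S_{J+1}}y_{\lceil\theta\rceil}\,d\theta+\sum_{i=1}^Jv_i+\sum_{i>J}\pi_iv_i-sv_0, \tag{3.4}$$

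*where $0\le\pi_i\le1+S_{J+2}-S_{J+1}$ for $i>J$, and only finitely many $\pi_i$ are nonzero.*

*Proof.* Let $\pi_i$ be the measure of the set of $\theta$ with $j(\theta)<i\le j(\theta)+\lceil\theta\rceil$. The terms $v_{j+1}+\dots+v_{j+m}$ integrate to $\sum_{i\ge1}\pi_iv_i$. The terms $v_j$ integrate to $\sum_{j=0}^J(S_{j+1}-S_j)v_j$.

Let $1\le i\le J+1$. Then $j(\theta)<i$ means $\theta\le S_i$. By the monotonicity of $S$, $j(\theta)+\lceil\theta\rceil<i$ holds exactly when $\theta\le\min(m,S_{i-m})$ for some $m$, that is, when $\theta\le R_i$. Hence

$$\pi_i=S_i-R_i=1+S_{i+1}-S_i.$$

For $i>J+1$, the set defining $\pi_i$ is contained in the one defining $\pi_{J+1}$. Collecting terms gives (3.4). ∎

For the lower bounds we choose the problem at random. Fix $C>0$ and $\varepsilon\in(0,\frac12)$, and let $q=\lceil\varepsilon L\rceil$. Call an evaluation *counted* if its precision exceeds $q$. By (1.2), for large $L$, a run of cost at most $Cw(L)$ has at most $N=\lceil2C/\varepsilon\rceil$ counted evaluations, and their precisions satisfy

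$$b_t\le(C+1)L,\qquad\sum_tb_t\le CL+o(L). \tag{3.5}$$

Let $\psi_1,\ldots,\psi_D$ be functions with $\log D=O(L)$, and write $h_c=\sum c_k\psi_k$. Assume that

$$\max_k|c_k|\le L\ \Longrightarrow\ x+h_c(x)\text{ is in the class considered, and }|h_c|\le2^{-q-1}\text{ on }\Omega. \tag{3.6}$$

Take independent standard normal variables $\omega_1,\ldots,\omega_D,\zeta_1,\ldots,\zeta_N$, conditioned to have moduli at most $L$. Let $F(x)=x+h_\omega(x)$. For $t\le N$, answer the $t$th counted evaluation with $F(x_t)+L^{-2}2^{-b_t}\zeta_t$, and answer any later counted evaluations exactly. Answer an uncounted evaluation at $x$ with the value $x$. Every error is then at most half of what is allowed.

**Lemma 3.4.** *With probability $1-o(1)$, uniformly over all methods, the run either costs more than $Cw(L)$ or has the following property. Let $x_1,\ldots,x_n$ be the counted points, renumbered in order of decreasing distance from $x_*$, and let $x_{n+1}$ be the output. If $t\le n+1$, $|c|_2\le1$, and $|h_c(x_i)|\le2^{-b_i}$ for all $i<t$, then*

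$$|x_t-x_*|\ge L^{-4}|h_c(x_*)|.$$

*Proof.* The event on which we conditioned has probability $1-o(1)$. We may therefore compute with unconditioned normal variables and restrict to that event afterward. Stop the method before its cost exceeds $Cw(L)$, and for now number the counted points chronologically.

Uncounted answers carry no information about $\omega$. Given the method's random numbers and the first $t$ counted answers, $\omega$ is normally distributed, with inverse covariance given by the quadratic form

$$Q_t(c)=|c|_2^2+\sum_{i\le t}\big(L^22^{b_i}h_c(x_i)\big)^2.$$

So $F(x)$ is conditionally normal with standard deviation

$$\sigma_t(x)=\max\{|h_c(x)|:Q_t(c)\le1\}.$$

The next counted point, or the output, is determined by the conditioning. Hence $|F(x_{t+1})|<\sigma_t(x_{t+1})/L$ has probability at most $1/L$. Except with probability $(N+1)/L$, this happens for no $t$.

By (3.6) and (1.1), $|h_c'|\le1$ when $|c|_2\le1$, so $\sigma_t$ is $1$-Lipschitz. Also $|F(x)|\le2|x-x_*|$. Consequently

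$$\sigma_t(x_*)\le(2L+1)|x_{t+1}-x_*|.$$

If $|c|_2\le1$ and $|h_c(x_i)|\le2^{-b_i}$ for $i\le t$, then $Q_t(c)\le1+NL^4$. Thus $|x_{t+1}-x_*|\ge L^{-4}|h_c(x_*)|$ for large $L$. This proves the assertion for the chronological order, and in particular for the output.

Now pass to the new numbering, and let $t\le n$. Among $x_t,\ldots,x_n$, take the point that was evaluated first. It is at least as close to $x_*$ as $x_t$ is, and all counted points evaluated before it are among $x_1,\ldots,x_{t-1}$. The chronological assertion for that point gives the result. ∎

Our main result is the following.

**Theorem 3.5.** *Let $w$ satisfy (1.2).*

*(a) For every $C>C_*$, some instance of Iteration 3.1 succeeds at cost at most $Cw(L)$, for all large $L$, all $F\in\mathcal F_\infty$ and all admissible errors.*

*(b) For every $C<C_*$ and all large $L$, there is a random choice of a polynomial $F\in\mathcal F_\infty$ and of admissible errors under which every method has probability $o(1)$ of succeeding at cost at most $Cw(L)$. The bound is uniform over methods, deterministic or randomized.*

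*(c) $2.7774<C_*<2.7775$.*

*In particular, the least worst-case cost of solving the problem on $\mathcal F_\infty$ is $(C_*+o(1))w(L)$.*

**Remark 1.** The proof reads the retained nodes off the sequence (3.3). For $s$ near $s_*$ they begin $1,2,4,6,10,14$.

**Remark 2.** Brent defines the asymptotic constant for a fixed $F$ as $L\to\infty$. For deterministic methods the lower bound holds in that sense too. The proof of (b) is unchanged if the base function $x$ is replaced by any polynomial that satisfies the inequalities defining $\mathcal F_\infty$ strictly. It yields a finite run that fails or exceeds its budget, with errors at most half of those allowed. That run remains admissible, and remains bad, under any sufficiently small further perturbation of $F$. Repeating the construction with rapidly increasing $L$ gives a single $F\in\mathcal F_\infty$ on which the method fails, or costs more than $Cw(L)$, for infinitely many $L$.

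*Proof.* **Upper bound.** Let $s$ not be subcritical. Then $s>1$, because $s<1$ gives $S_2<S_1$ and $s=1$ gives $S_3<S_2$. Fix $J\ge1$ and let $M=\lceil S_{J+1}\rceil\ge2$. For $0\le l<M$, let $j_l\le J$ be the index with $S_{j_l}\le l<S_{j_l+1}$. Retain the nodes

$$k_l=j_l+l+1.$$

The $j_l$ are nondecreasing and $j_0=0$, so this choice is allowed.

Let $\theta\in(0,S_{J+1}]$, $j=j(\theta)$ and $m=\lceil\theta\rceil\le M$. We have $S_{j+1}>m-1$ and $S_j<m$. Hence $j_l\le j$ for $l<m$, and $j_l\ge j$ for $m\le l<M$. It follows that

$$I_j=\{j+1,\ldots,j+m\}\cup\{k_m,\ldots,k_{M-1}\},$$

and (3.1) says that $e(j,m)=0$.

The left side of (3.4) therefore vanishes, which gives

$$\sum_{m\ge1}y_m+\sum_{i=1}^Jv_i\le s.$$

In particular $v_J\le s/J$. From index $J$ onward, $v$ is geometric with ratio $\mu<\frac23$, so $\sum_{i>J}v_i\le2s/J$. By (3.2),

$$\Gamma\le1+s+2s/J.$$

By Lemma 3.2, every constant above $1+s$ is attained.

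**Lower bound.** Let $s$ be subcritical and $C<1+s$. Let $J$ be the least index with $S_{J+2}<S_{J+1}$, and put $M=\lceil S_{J+1}\rceil$. Choose $\varepsilon$ so that $(M+1)\varepsilon<1+s-C$. Use the functions $L^{-2}2^{-q}x^k$, $0\le k\le N$, as the $\psi$'s. They satisfy (3.6) for large $L$.

Suppose that a run succeeds at cost at most $Cw(L)$ and has the property in Lemma 3.4. We derive a contradiction for large $L$.

Put $z_t=x_t-x_*$ and $a_t=-\log_2|z_t|$, and define $u_t^m$ by (2.2). For $m=0$, the polynomial $h(x-x_*)$ of Lemma 2.4 has degree at most $N$ and is bounded by $2^{N-q}$ on $\Omega$. After division by $KL^2$ it is an $h_c$ to which Lemma 3.4 applies. Inductively, then, $z_t\ne0$ and

$$a_t\le u_{t-1}^0+\eta,\qquad L\le u_n^0+\eta,\qquad\text{where }\eta=O(\log L). \tag{3.7}$$

By Lemma 2.3, a step with $b_t\le u_{t-1}^0$ changes none of the $u^m$. Delete such steps, and let $n$ now be the number that remain. Define

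$$v_j=u_{n-j}^0\ \ (0\le j\le n),\qquad v_j=0\ \ (j>n),\qquad y_m=u_n^m.$$

Summing (2.3) over the remaining steps gives

$$\sum_tb_t\ge\sum_{j\ge0}v_j+\sum_{m=1}^My_m-(M+1)q. \tag{3.8}$$

For $j\le n$, start from $v_j=u_{n-j}^0$ and apply the inequality $u_t^l\le u_{t-1}^{l+1}+a_t$ either $m$ times or until $t=0$. The term left over is at most $y_m$: in the first case by monotonicity in $t$, and in the second because it equals $q$. By (3.7),

$$v_j\le y_m+v_{j+1}+\dots+v_{j+m}+m\eta.$$

This is trivial for $j>n$. So $e(j,m)\ge-m\eta$ for all $j$ and $m$.

In (3.4) we have $\pi_i<1$ for $i>J$, and all the $v_j$ and $y_m$ are nonnegative. Therefore

$$\sum_{j\ge1}v_j+\sum_{m=1}^My_m\ge sv_0-M^2\eta.$$

Combining this with (3.7) and (3.8) gives

$$\sum_tb_t\ge(1+s)L-(M+1)\varepsilon L-O(\log L),$$

which contradicts (3.5).

**The constant.** The two bounds show that no subcritical value exceeds a value that is not subcritical. It remains to locate $s_*$, after which (a) and (b) follow by letting $s$ approach it. The following values of $S_i$ are exact.

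| $i$ | $s=1.7774$ | $s=1.7775$ | $i$ | $s=1.7774$ | $s=1.7775$ |
|---|---|---|---|---|---|
| 2 | 2.5548 | 2.5550 | 11 | 5.3856 | 5.4600 |
| 3 | 3.1096 | 3.1100 | 12 | 5.5588 | 5.7050 |
| 4 | 3.4418 | 3.4425 | 13 | 5.6928 | 5.9800 |
| 5 | 3.8836 | 3.8850 | 14 | 5.6456 | 6.2100 |
| 6 | 4.2124 | 4.2150 | 15 | | 6.4200 |
| 7 | 4.4248 | 4.4300 | 16 | | 6.7825 |
| 8 | 4.7400 | 4.7500 | 17 | | 7.3350 |
| 9 | 5.0382 | 5.0575 | 18 | | 8.2100 |
| 10 | 5.1928 | 5.2300 | 19 | | 9.7150 |

The value $1.7774$ is subcritical, since $S_{14}<S_{13}$.

For the other value, note that $R_{i+1}\le R_i+1$, because $\min(m,S_{i+1-m})\le1+\min(m-1,S_{i-(m-1)})$. Hence the increments $d_i=S_{i+1}-S_i$ satisfy $d_{i+1}\ge2d_i-1$ for $i\ge1$. Once an increment reaches $1$, all later ones are at least $1$. For $s=1.7775$ the increments are positive up to $d_{18}>1$, so this value is not subcritical.

The strict inequalities used in both cases persist for nearby $s$. This proves (c). ∎

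## 4. The Secant Method under the Standard Hypothesis

The savings in Section 3 come from higher derivatives. Under the standard hypothesis they are unavailable, and the one-dimensional quasi-Newton method is optimal.

**Theorem 4.1.** *Let $w$ satisfy (1.2). Parts (a) and (b) of Theorem 3.5 hold on $\mathcal F_p$ with $C_*$ replaced by $2+1/p$. In (a) the method is the secant method with displaced nodes. In (b) the random $F$ is a smooth member of $\mathcal F_p$.*

In particular, Brent's constant $3$ for the secant method cannot be improved if $F'$ is only assumed to be Lipschitz continuous.

*Proof.* **Upper bound.** Let $v_j=\mu^j$, where $\mu>0$ and $\mu+p\mu^2=1$. Proceed as in Iteration 3.1 with $I_j=\{j+1,j+2\}$ and

$$a_i=Lv_i+\kappa,\qquad b_1=L+(1+p)\kappa,\qquad b_i=(1+p)a_i\quad(i\ge2).$$

By Lemma 2.2(a), the step through $I_j$ has error at most $K2^{-Lv_j-(1+p)\kappa}$, which suffices for large $\kappa$. As $T\to\infty$, the constant tends to

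$$1+(1+p)\frac{\mu^2}{1-\mu}=2+\frac1p.$$

**Lower bound.** Let $C<2+1/p$. Fix a smooth $\chi$ with $0\le\chi\le1$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $[-\frac12,\frac12]$. For integers $k$ with $q\le k\le(C+3)L$, and for $\xi\in2^{-k-1}\mathbb Z\cap[-1,1]$, take as the $\psi$'s the functions

$$L^{-3}2^{-(1+p)k}\chi(2^k(x-\xi)),\qquad L^{-3}2^{-pk}(x-\xi)\chi(2^k(x-\xi)).$$

Each is $O(L^{-3}2^{-q})$. Its derivative, and the $p$-Hölder constant of that derivative, are $O(L^{-3})$. Any point lies in only $O(L)$ of the supports. Hence (3.6) holds for large $L$.

Consider a run that succeeds at cost at most $Cw(L)$ and has the property in Lemma 3.4. Write $z=x-x_*$. For each $k$, let $\chi_k$ be the cutoff whose center $\xi$ is nearest to $x_*$. It equals $1$ at $z=0$ and vanishes for $|z|\ge2^{-k}$. The functions

$$2^{-(1+p)q}\chi_q,\qquad\lambda(z-z')\chi_k\quad\big(|\lambda|\le2^{1-pk},\ |z'|\le2^{1-k}\big) \tag{4.1}$$

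have the form $h_c$ with $|c|_2=O(L^3)$.

All of them vanish at counted points with $|z|>2^{-q}$, so we discard those points. Number the rest so that $q\le a_1\le a_2\le\cdots$. Start from $u_0^0=(1+p)q$ and $u_0^1=pq$. Use (2.2) for $m=0,1$, reading $u_{t-1}^2$ as $(p-1)a_t$. Then $u_t^1\le pa_t$, and Lemma 2.3 holds for $m=0,1$ with the same proof.

As in Lemma 2.4, we construct two functions $h_t^0$ and $h_t^1$, each a multiple of one in (4.1) by a factor of at most $1$, with these properties:

- $h_t^1=2^{-u_t^1}z\chi_k$ for some $k$ with $u_t^1\ge pk-1$ and $|z_t|\le2^{1-k}$. It satisfies $|h_t^1(z_i)|\le2^{-b_i}$ for $i\le t$.
- $|h_t^0(0)|=2^{-u_t^0}$, and $|h_t^0(z)|\le2|h_t^0(0)|$ for $|z|\le|z_t|$. It satisfies $|h_t^0(z_i)|\le2^{1-b_i}$ for $i\le t$.

For $t=0$, put $z_0=2^{-q}$, $h_0^0=2^{-(1+p)q}\chi_q$ and $h_0^1=2^{-pq}z\chi_q$. When the first entry of the minimum in (2.2) is the smaller, scale the previous function down. Otherwise, for $m=1$ take $k=\lceil a_t\rceil$, so that $h_t^1$ vanishes at $z_1,\ldots,z_t$. For $m=0$ take $h_t^0=(z-z_t)h_{t-1}^1/z$.

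Lemma 3.4 applied to $h_{t-1}^0$ and $h_n^0$ gives (3.7). Since $u_{t-1}^0\le(C+1)L$ by (2.2) and (3.5), this also shows inductively that the scale $k=\lceil a_t\rceil$ is available.

Delete the steps that change nothing, define $v_j$ as before, and put $y=u_n^1$. For small $\varepsilon$ and large $L$ we have $n\ge1$. Summing (2.3) gives

$$\sum_tb_t\ge v_0+y+\sum_{j\ge1}v_j-3q.$$

The inequalities $u_t^0\le u_{t-1}^1+a_t$ and $u_t^1\le pa_t$, together with (3.7), give

$$v_0\le v_1+y+\eta,\qquad v_j-v_{j+1}\le pv_{j+2}+2\eta\quad(j\le n-2),\qquad v_{n-1}\le3q+\eta.$$

The last two imply $v_0\le p\sum_{j\ge2}v_j+3q+2N\eta$. Therefore

$$\sum_tb_t\ge\Big(2+\frac1p\Big)L-\Big(3+\frac3p\Big)\varepsilon L-O(\log L).$$

For small $\varepsilon$ this contradicts (3.5), and the theorem is proved. ∎

## References

R.P. Brent, "Multiple-precision zero-finding methods and the complexity of elementary function evaluation", in: J.F. Traub, ed., *Analytic Computational Complexity* (Academic Press, New York, 1975) 151–176; arXiv:1004.3412.

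R.P. Brent, "The complexity of multiple-precision arithmetic", in: R.S. Anderssen and R.P. Brent, eds., *The Complexity of Computational Problem Solving* (University of Queensland Press, Brisbane, 1976) 126–165.

R.P. Brent, S. Winograd and P. Wolfe, "Optimal iterative processes for root-finding", *Numer. Math.* 20 (1973) 327–341.

J.E. Dennis Jr. and H.F. Walker, "Inaccuracy in quasi-Newton methods: local improvement theorems", Technical Report 83-11, Rice University (1983).

C.A. Micchelli and T.J. Rivlin, "A survey of optimal recovery", in: *Optimal Estimation in Approximation Theory* (Plenum, New York, 1977) 1–54.

E. Novak, K. Ritter and H. Woźniakowski, "Average-case optimality of a hybrid secant-bisection method", *Math. Comp.* 64 (1995) 1517–1539.

L. Plaskota, *Noisy Information and Computational Complexity* (Cambridge University Press, Cambridge, 1996).

J.F. Traub, *Iterative Methods for the Solution of Equations* (Prentice-Hall, Englewood Cliffs, 1964).

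G. Van Dessel and F. Glineur, "Optimal inexactness schedules for tunable oracle based methods", arXiv:2309.07787 (2023).

T.J. Ypma, "The effect of rounding errors on Newton-like methods", *IMA J. Numer. Anal.* 3 (1983) 109–118.
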